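\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage{thmtools,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lspread}{L_{\text{spread}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\unif}{\bm{\sigma}}
\newcommand{\coll}{\bm{\delta_v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Collapse, Shells, Uniformity: The Optimal Geometry of\\ Supervised Contrastive Learning with Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

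\begin{document}
\maketitle

\begin{abstract}
Adding a class-conditional InfoNCE term of weight $\alpha$ to the supervised contrastive loss is a remedy for class collapse. For two classes, Chen et al.\ (2022) found a range of $\alpha$ in which a two-point geometry beats both collapse and uniformity, and left the optimum open. We determine all global minimizers of their asymptotic loss, for every $\alpha\in[0,1]$, number of classes $K$ and temperature $\tau$, in every dimension $d\ge C K(K+\tau^{-4/3})$, where $C$ is an absolute constant. Classes collapse up to $\alpha=K/(2K-1)$. They then become uniform on spheres centered at the vertices of a shrinking simplex. At a second explicit threshold they jump discontinuously to the uniform distribution. The dimension bound is optimal up to the constant, jointly in $K$ and $\tau$. The collapse threshold, and the optimality of the spheres just above it, hold for all $d\ge K$. The main tool is a lower bound on an entropic transport functional by an inner product of F\"ollmer drifts.
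\end{abstract}

\section{Introduction}

Supervised contrastive learning~\cite{khosla} is optimized by sending each class to a single point~\cite{graf}, which erases the structure inside classes. Chen et al.~\cite{chen} counter this with the loss $\lspread$, which gives weight $\alpha$ to a class-conditional InfoNCE term. Their main geometric result~\cite[Theorem 2]{chen} concerns $K=2$ classes. For $\alpha$ in an interval $(2/3,c_{\tau,d})$, a measure $\bmu_\theta$ with two atoms per class does at least as well as the collapsed and the uniform measures. This compares three candidates. It does not identify the minimizer, or the full range of $\alpha$ that gives intermediate spread. Two challenges stand in the way.

\textbf{Challenge 1: Finding the Optimal Geometry.}
We introduce \emph{shell measures}, in which each class is uniform on a sphere orthogonal to a simplex of class means. In every dimension $d\ge K$, we show that collapse is optimal exactly when $\alpha\le K/(2K-1)$, and that a shell is the unique minimizer just above this value. Shells beat both extremes on an interval that, for $K=2$, strictly contains $(2/3,c_{\tau,d})$ (Theorem~\ref{thm:all}). Our main result lists all minimizers for all $\alpha$ once $d\gtrsim K(K+\tau^{-4/3})$ (Theorem~\ref{thm:main}). It shows that the passage to uniformity is a jump, and that for two classes the true window is asymptotically twice as wide as the one in~\cite{chen}.

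\textbf{Challenge 2: Determining the Required Dimension.}
The loss is not convex, and it normalizes same-class and different-class pairs separately. Classes can lower the second normalizer by avoiding each other, so the terms cannot be minimized one at a time. We control this effect by coupling all classes to one Brownian motion (Proposition~\ref{prop:transport}). The resulting dimension bound is sharp. Below order $K\tau^{-4/3}$, a shell can be improved by moving mass into the span of the class means. Below order $K^2$, it can be better to dissolve half of the classes and keep the rest (Theorem~\ref{thm:sharp}).

\section{Background}

We fix notation in Section~\ref{sec:setup}, rewrite the loss in Section~\ref{sec:loss}, and recall the known geometries in Section~\ref{sec:known}.

\subsection{Setup}\label{sec:setup}

There are $K\ge2$ equally likely classes $y\in\{0,\dots,K-1\}$, and embeddings lie on the unit sphere $\mathcal S^{d-1}$ with $d\ge K$. Put
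\[
\beta=1/\tau,\qquad k=K-1,\qquad n=d-k .
\]
As in~\cite{chen}, the encoder is unrestricted. We therefore optimize over all families $\bmu=\{\mu_y\}$ of Borel probability measures on $\mathcal S^{d-1}$. Uniqueness is always meant up to one orthogonal map applied to all classes.

Let $m_y$ be the mean of $\mu_y$, and set
\[
\bar m=\tfrac1K\textstyle\sum_y m_y,\qquad p_y=|m_y|^2,\qquad p=\tfrac1K\sum_y p_y,\qquad s=1-p .
\]
An anchor is a pair $(y,u)$ with $y$ uniform and $u\sim\mu_y$. Write $x=u-m_y$, and let $\nu_y$ be the law of $x$ given $y$. Then $\E|x|^2=s$. A partner $(y',u')$ has $y'=y$ under $\E_+$, and has $y'$ uniform among the other classes under $\E_-$. In both cases $u'\sim\mu_{y'}$ is drawn independently, and $x'=u'-m_{y'}$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\nu(f)=\int f\,d\nu$.

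\subsection{The Asymptotic Spread Loss}\label{sec:loss}

In~\cite[Definition 1]{chen}, augmentations of different points are disjoint, so the augmentation term can be made zero for any $\bmu$. What remains is the loss studied in their Theorem 2:
\begin{align*}
\lspread(\bmu,\alpha)={}&(1-\alpha)\,\E_+\tfrac\beta2|u-u'|^2+(1-\alpha)\,\E\log\E_-\big[e^{-\beta|u-u'|^2/2}\,\big|\,y,u\big]\\
&+\alpha\,\E\log\E_+\big[e^{-\beta|u-u'|^2/2}\,\big|\,y,u\big].
\end{align*}
Define the Jensen gaps $N_\pm=\E\log\E_\pm[e^{\beta u\cdot u'}\mid y,u]-\beta\,\E_\pm[u\cdot u']\ge0$. Since $\E_+[u\cdot u']=p$ and $\E_-[u\cdot u']=(K|\bar m|^2-p)/k$, the shifted loss $L=\lspread+\alpha\beta$ satisfies
\begin{equation}\label{eq:L}
L=\beta Ap+G,\qquad A=\frac{(2K-1)\alpha-K}{k},\qquad G=\alpha N_++(1-\alpha)\Big(N_-+\frac Kk\beta|\bar m|^2\Big).
\end{equation}
The coefficient $A$ changes sign at $\alpha_c=K/(2K-1)$.

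\subsection{Known Geometries}\label{sec:known}

For $\eta$ uniform on $\mathcal S^{r-1}$, let $\psi_r(z)=\log\E e^{z\eta_1}$. This function is even and strictly convex, $\psi_1=\log\cosh$, and $\psi_r(z)$ strictly decreases in $r$ for $z>0$ (Lemma~\ref{lem:bessel}).

Let $v_0,\dots,v_{k}$ be unit vectors with pairwise inner products $-1/k$. The \textbf{collapsed measure} $\coll$ has $\mu_y=\delta_{v_y}$ and $L=\beta A$. The \textbf{uniform measure} $\unif$ has every $\mu_y$ uniform on $\mathcal S^{d-1}$ and $L=\psi_d(\beta)$. For $K=2$ and $\theta\in(0,\pi/2]$, the \textbf{two-point measure} $\bmu_\theta$ of~\cite{chen} splits class $y$ evenly between $v_y\cos\theta\pm e\sin\theta$, for a fixed unit vector $e\perp v_0$. In our notation, the endpoint of their interval is
\[
c_{\tau,d}=\tfrac13\Big(2+\beta-\sqrt{\beta^2-2\psi_d(\beta)}\Big).
\]

\section{Finding the Optimal Geometry}\label{sec:geometry}

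Section~\ref{sec:shell} defines the shells and a second threshold $\alpha_u$. Section~\ref{sec:every} gives the results that hold in every dimension, and Section~\ref{sec:main} gives the complete solution. Proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Shell Measures}\label{sec:shell}

\begin{definition}
For $s\in[0,1]$, the shell measure $\bmu^s$ gives class $y$ the law of $\sqrt{1-s}\,v_y+\sqrt s\,\eta$, where $\eta$ is uniform on the unit sphere of the $n$-dimensional space $\{v_0,\dots,v_k\}^\perp$.
\end{definition}

Thus $\bmu^0=\coll$. The spread $\E|u-m_y|$, denoted $s_f(y)$ in~\cite{chen}, equals $\sqrt s$. Both Jensen gaps equal $\psi_n(\beta s)$, so
\[
L(\bmu^s)=\ell_A(s):=\beta A(1-s)+\psi_n(\beta s).
\]
Let $s_u\in(0,1)$ solve
\begin{equation}\label{eq:su}
\psi_n(\beta s)+\beta(1-s)\psi_n'(\beta s)=\psi_d(\beta).
\end{equation}
The solution exists and is unique, because on $[0,1]$ the left side increases strictly from $0$ to $\psi_n(\beta)>\psi_d(\beta)$. Put
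\[
p_u=1-s_u,\qquad A_u=\psi_n'(\beta s_u),\qquad \alpha_u=\frac{K+kA_u}{2K-1}\in(\alpha_c,1).
\]
For $\alpha\in[\alpha_c,\alpha_u]$, let $s(\alpha)\in[0,s_u]$ solve $\psi_n'(\beta s)=A$. It is the unique minimizer of $\ell_A$.

\subsection{Leaving Collapse in Every Dimension}\label{sec:every}

\begin{restatable}{theorem}{thmall}\label{thm:all}
Let $d\ge K\ge2$ and $\tau>0$.
\begin{enumerate}
\item[(a)] For $\alpha\le\alpha_c$, the unique minimizer of $\lspread$ is $\coll$.
\item[(b)] For $\alpha_c<\alpha<\alpha_u$, the shell $\bmu^{s(\alpha)}$ has strictly smaller loss than $\coll$ and $\unif$. If $K=2$, then $\alpha_u>c_{\tau,d}$. If $K=2$ and $d\ge3$, no $\bmu_\theta$ is ever a minimizer.
\item[(c)] There is $\alpha_1=\alpha_1(K,d,\tau)>\alpha_c$ such that $\bmu^{s(\alpha)}$ is the unique minimizer for $\alpha_c<\alpha\le\alpha_1$.
\end{enumerate}
\end{restatable}

For $K=d=2$, the shells with $s>0$ are the measures $\bmu_\theta$. So the two-point geometry is exactly optimal on the circle just above $2/3$, and is suboptimal in every higher dimension. For $K=3$ we get $\alpha_c=3/5$, which agrees with the numerical observation in~\cite{chen}.

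\subsection{Our Geometry Result}\label{sec:main}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is an absolute constant $C_0$ such that, whenever
\[
d\ge C_0K\big(K+\tau^{-4/3}\big),
\]
the global minimizers of $\lspread(\cdot,\alpha)$ are exactly
\[
\begin{cases}
\coll & \text{if } 0\le\alpha\le\alpha_c,\\
\bmu^{s(\alpha)} & \text{if } \alpha_c<\alpha<\alpha_u,\\
\bmu^{s_u}\text{ and }\unif & \text{if } \alpha=\alpha_u,\\
\unif & \text{if } \alpha_u<\alpha\le1.
\end{cases}
\]
\end{restatable}

The next statement gives the size of the jump and of the window.

\begin{restatable}{corollary}{corwindow}\label{cor:window}
If $\beta\le n/2$, then
\[
p_u=\sqrt{k/d}\,\big(1+O(\beta^2/n^2)\big),\qquad A_u=\frac{\beta s_u}{n}\big(1+O(\beta^2/n^2)\big).
\]
For $K=2$, fixed $\tau$ and $d\to\infty$, we have $\alpha_u-\frac23\sim\frac1{3\tau d}$, whereas $c_{\tau,d}-\frac23\sim\frac1{6\tau d}$.
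\end{restatable}

In the setting of Theorem~\ref{thm:main}, the rule $\arg\max_y v_y\cdot u$ classifies the optimal embedding without error for all $\alpha<\alpha_u$. At $\alpha_u$, the class means drop from length about $(k/d)^{1/4}$ to zero, and the embedding becomes independent of the label.

\section{Determining the Required Dimension}\label{sec:dimension}

Section~\ref{sec:transport} states the inequality that controls interactions between classes. Section~\ref{sec:suff} turns it into the two lower bounds behind Theorem~\ref{thm:main}. Section~\ref{sec:nec} shows that the dimension bound is sharp.

\subsection{An Inner-Product Bound for Entropic Transport}\label{sec:transport}

For compactly supported probability measures $\nu,\nu'$ on $\R^d$, define
\[
S(\nu,\nu')=\sup\big\{\beta\,\E[x\cdot x']-I(x;x')\ :\ x\sim\nu,\ x'\sim\nu'\big\}.
\]
The supremum is over couplings, and $I$ is mutual information. By the Gibbs variational principle, $S(\nu,\nu')\le\int\log\int e^{\beta x\cdot x'}d\nu'\,d\nu$.

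Fix $s\ge0$ and an orthogonal projection $Q$ of rank $r\ge1$. Let $\rho$ be uniform on the sphere of radius $\sqrt s$ in the range of $Q$, and put
\[
\Lambda(x)=\psi_r(\beta\sqrt s\,|Qx|),\qquad\bar\psi=\psi_r(\beta s),\qquad\lambda=\beta s/r .
\]

\begin{restatable}{proposition}{proptransport}\label{prop:transport}
Suppose $\lambda\le1/24$. There is a map $\nu\mapsto\Theta_\nu$ into a Hilbert space, vanishing exactly at $\nu=\rho$, with these properties.
\begin{enumerate}
\item[(a)] $S(\nu,\nu')\ge\nu(\Lambda)+\nu'(\Lambda)-\bar\psi+\ip{\Theta_\nu}{\Theta_{\nu'}}-2\lambda\big(\|\Theta_\nu\|^2+\|\Theta_{\nu'}\|^2\big)$.
\item[(b)] If $|\xi|\le1$ and $\nu(\xi)=0$, then $\|\Theta_{(1+\xi)\nu}\|^2\le3\|\Theta_\nu\|^2+5\nu(\xi^2)$.
\item[(c)] If $r=d$ and $H\succeq0$, then $\beta^2s\tr(H)/d\le2\beta^2\nu(x^\top Hx)+3\beta\|H\|_F\|\Theta_\nu\|$.
\end{enumerate}
\end{restatable}

Part (a) is an equality at $\nu=\nu'=\rho$, which is why it can identify exact minimizers. Among $K$ vectors, the average inner product of distinct pairs is at least $-1/k$ times the average squared norm. For $\alpha\ge\alpha_c$, what classes gain by avoiding each other is therefore outweighed by the same-class term.

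\subsection{Why the Dimension Suffices}\label{sec:suff}

Given $\bmu$, we measure the remaining deviations with the Huber-type function
\[
q(z)=\frac{z^2}{\Gamma+|z|},\qquad\Gamma=1+\frac{\beta p}{K}.
\]
Set
\[
\cR_\pm=\E_\pm\,q\big(\beta m_y\cdot(u'-\E_\pm[u'\mid y])\big),\qquad\cY=\cR_++\cR_-+\beta|\bar m|^2 .
\]
In the next three lemmas, $\alpha\in[\alpha_c,3/4]$.

\begin{restatable}{lemma}{lemmaster}\label{lem:master}
There is an absolute $c_0>0$ with the following property. Suppose $\frac{\beta s}{n}(K+\frac\beta n)\le c_0$. Let $P$ be an orthogonal projection of rank at most $k$. Apply Proposition~\ref{prop:transport} with $s=1-p$ and $Q=I_d-P$, and put $\cD=\frac1K\sum_y\|\Theta_{\nu_y}\|^2$. Then
\[
G\ge\psi_r(\beta s)+c(\cD+\cY)-C\frac{\beta^2s}{n}\,\E|Px|^2 .
\]
\end{restatable}

When the means are long, we choose the range of $P$ inside their span.

\begin{restatable}{lemma}{lemlong}\label{lem:long}
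There is an absolute $c_1>0$ such that, if $p>0$ and
\[
\frac{\beta s}{n}\Big(K+\frac\beta n\Big)+\frac{sK(1+\beta\sqrt p)}{np}+\frac{s^2K^2(K+\beta p)}{n^2p^2}\le c_1,
\]
then $G\ge\psi_n(\beta s)$, with equality only for $\bmu^s$.
\end{restatable}

When they are short, we take $P=0$. The dividing scale for $p$ is $\kappa=\sqrt{K/n}$.

\begin{restatable}{lemma}{lemshort}\label{lem:short}
There is an absolute $\varepsilon\in(0,1)$ such that the following holds for all sufficiently large $C_0$. If $d\ge C_0K(K+\beta^{4/3})$ and $p\le\varepsilon\kappa$, then $G+\beta A_up\ge\psi_d(\beta)$, with equality only for $\unif$.
\end{restatable}

\subsection{Why the Dimension Is Needed}\label{sec:nec}

Let $d_*(K,\tau)$ be the least integer $d_*\ge K$ such that the conclusion of Theorem~\ref{thm:main} holds for all $d\ge d_*$.

\begin{restatable}{theorem}{thmsharp}\label{thm:sharp}
There is an absolute $C_1$ such that, if
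\[
C_1(K+\tau^{-1})\le d\le K(K+\tau^{-4/3})/C_1,
\]
then at $\alpha=\alpha_u$ some measure has strictly smaller loss than $\unif$ and every shell. Consequently $d_*(K,\tau)\asymp K(K+\tau^{-4/3})$, uniformly in $K\ge2$ and $\tau>0$.
\end{restatable}

\section{Related Work and Discussion}

Appendix~\ref{app:related} discusses earlier work in detail. The problem comes from~\cite{chen}, and its endpoints $\alpha=0,1$ go back to~\cite{graf,wang}. The closest later result is~\cite{lee}. Our method builds on F\"ollmer's drift~\cite{follmer,lehec} and on couplings through shared noise~\cite{alberts,klartag}.

We have identified the optimal geometry of $\lspread$ for every weight, under a dimension condition of optimal order. We have not computed $C_0$, so Theorem~\ref{thm:main} does not certify a particular value such as $d=128$. Below $d_*$, the minimizers for $\alpha_1<\alpha<1$ remain undetermined in general. Like the theorem it strengthens, our result concerns the asymptotic loss with an unrestricted encoder.

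\begin{thebibliography}{99}\small
\bibitem{alberts} T. Alberts, Y. Xu, Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410.
\bibitem{chen} M. F. Chen, D. Y. Fu, A. Narayan, M. Zhang, Z. Song, K. Fatahalian, C. R\'e. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. ICML, 2022. arXiv:2204.07596.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
\bibitem{feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
\bibitem{follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. Lecture Notes in Control and Inform. Sci. 69, 1985.
\bibitem{graf} F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.
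\bibitem{khosla} P. Khosla et al. Supervised contrastive learning. NeurIPS, 2020.
\bibitem{klartag} B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.
\bibitem{lee} C. Lee, J. Oh, K. Lee, J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. AISTATS, 2025. arXiv:2503.08203.
\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincar\'e Probab. Statist. 49, 2013. arXiv:1006.3028.
\bibitem{mikulincer} D. Mikulincer. Stability of Talagrand's Gaussian transport-entropy inequality via the F\"ollmer process. arXiv:1906.05904.
\bibitem{nguyen} T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
\bibitem{vock} R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.
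\bibitem{wang} T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
\bibitem{watson} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge, 1944.
\bibitem{xue} Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. ICML, 2023.
\end{thebibliography}

\appendix
\bigskip\noindent
The appendices contain related work (\ref{app:related}), a glossary (\ref{app:glossary}), the proofs (\ref{app:proofs}) and two auxiliary lemmas (\ref{app:aux}).

\section{Related Work}\label{app:related}

Graf et al.~\cite{graf} prove collapse for the supervised contrastive loss, and recent papers treat imbalanced classes and weighted variants~\cite{nguyen,vock}. Wang and Isola~\cite{wang} prove that the uniform measure minimizes the asymptotic InfoNCE normalizer, which is our case $\alpha=1$. Shell measures generalize the two-point construction of Chen et al.~\cite{chen}, who also found the value $2/3$ within that family.

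Lee et al.~\cite{lee} find the minimizers of a different mixture of supervised and self-supervised losses, in which both terms share one normalizer. Their optima form a one-parameter family of simplices around a simplex, a finite analogue of our shells. They need the dimension to be at least the number of instances minus one, which excludes the population limit at fixed $d$. Xue et al.~\cite{xue} study a joint spectral loss. We know of no earlier description of the minimizers of $\lspread$ between collapse and uniformity.

The entropy formula we use is F\"ollmer's~\cite{follmer}. Deriving functional inequalities from it follows Lehec~\cite{lehec}; see also~\cite{mikulincer}. Driving two stochastic localization processes~\cite{eldan} with the same noise appears in~\cite{alberts,klartag}, and~\cite{alberts} uses the $L^2$ distance between drifts to compare measures. Our additions are a channel adapted to $\rho$ and a bound on the mutual information of the coupling. Positivity of the Sinkhorn divergence~\cite{feydy} bounds $S(\nu,\nu')$ from above by the self-terms, whereas we need a bound from below.

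\section{Glossary}\label{app:glossary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\beta,\ k,\ n,\ \kappa$ & $1/\tau$,\ \ $K-1$,\ \ $d-k$,\ \ $\sqrt{K/n}$\\
$m_y,\ \bar m,\ \nu_y$ & Class mean, global mean, centered class law\\
$p_y,\ p,\ s$ & $|m_y|^2$, its average over classes, and $1-p$\\
$L,\ A,\ G$ & Shifted loss and its decomposition~\eqref{eq:L}\\
$\psi_r,\ F_r$ & Log-Laplace transform of the unit sphere in $\R^r$; $\psi_r(z)=F_r(z^2)$\\
$s_u,\ p_u,\ A_u,\ \alpha_u$ & Values at the second threshold, defined through~\eqref{eq:su}\\
$\rho,\ \Lambda,\ \bar\psi,\ \lambda$ & Reference sphere and related quantities (Section~\ref{sec:transport})\\
$q,\ \Gamma,\ \cY,\ \cD$ & Penalty function, its scale, and two deviation measures (Section~\ref{sec:suff})\\
$z_y,\ \zeta_{yy'}$ & $\beta(p_y-p)/K$, and $\beta(m_y\cdot m_{y'}+p/k)$ for $y\ne y'$\\
\bottomrule
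\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:geometry}}

For $0\le A\le A_u$, the minimum of $\ell_A$ is the left side of~\eqref{eq:su} at $s(\alpha)$. For $A>A_u$ and $s<1$ we have $\ell_A(s)>\ell_{A_u}(s)$, and $\ell_A(1)=\psi_n(\beta)>\psi_d(\beta)$. Hence, for $A\ge0$,
\begin{equation}\label{eq:sign}
\min_{[0,1]}\ell_A-\psi_d(\beta)\quad\text{has the sign of}\quad A-A_u .
\end{equation}

\thmall*
\begin{proof}
Given the anchor, $\beta u\cdot x'$ is centered and bounded by $2\beta$. The logarithm of its exponential moment is thus at least a $\beta$-dependent multiple of its variance. So for some $c_\beta>0$,
\begin{equation}\label{eq:crude}
N_+\ge c_\beta\E_+(u\cdot x')^2\ge c_\beta\E_+(x\cdot x')^2=c_\beta\E\|\mathrm{Cov}(\mu_y)\|_F^2\ge c_\beta s^2/d .
\end{equation}

(a) For $A\le0$, \eqref{eq:L} gives $L\ge\beta A=L(\coll)$. Equality forces $G=0$. It also forces $s=0$, directly if $A<0$ and by~\eqref{eq:crude} if $A=0$. Then $N_-=0$ makes $m_y\cdot m_{y'}$ independent of $y'\neq y$, and $\bar m=0$ makes the common value $-1/k$.

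(b) The first claim follows from $s(\alpha)>0$ and~\eqref{eq:sign}. For $K=2$, the number $A_0=3c_{\tau,d}-2$ lies in $(0,\beta)$ and satisfies $\beta A_0-A_0^2/2=\psi_d(\beta)$. Since $\psi_n(A_0)\le\log\cosh A_0<A_0^2/2$, we get $\ell_{A_0}(A_0/\beta)<\psi_d(\beta)$. Hence $A_0<A_u$. Finally, $L(\bmu_\theta)=\beta A\cos^2\theta+\psi_1(\beta\sin^2\theta)$, which exceeds $\ell_A(\sin^2\theta)$ when $n\ge2$.

(c) Let $A>0$. If $L(\bmu)\le L(\coll)=\beta A$, then $N_+\le2\beta A$, so $s^2\le2\beta Ad/c_\beta$. For small $A$, every such $\bmu$ satisfies the hypothesis of Lemma~\ref{lem:long}. Thus $L(\bmu)\ge\ell_A(s)\ge\ell_A(s(\alpha))$, with equality throughout only for $\bmu^{s(\alpha)}$.
\end{proof}

\thmmain*
\begin{proof}
For large $C_0$, the hypothesis gives
\begin{equation}\label{eq:small}
n\ge d/2,\qquad K\kappa^2\le2/C_0,\qquad\beta\kappa^{3/2}\le(2/C_0)^{3/4}.
\end{equation}
In particular $\kappa$ and $\beta K/n=\beta\kappa^2$ are as small as we wish. So is $A_u\le\beta/n$, and hence $\alpha_u<3/4$. Theorem~\ref{thm:all}(a) covers $\alpha\le\alpha_c$.

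Let $\alpha\in[\alpha_c,3/4]$, and take $\varepsilon$ from Lemma~\ref{lem:short}. If $p>\varepsilon\kappa$, the left side of the hypothesis of Lemma~\ref{lem:long} is at most
\[
2\beta\kappa^2+\frac\kappa\varepsilon+\frac{\beta\kappa^{3/2}}{\sqrt\varepsilon}+\frac{K\kappa^2}{\varepsilon^2}+\frac{\beta\kappa^3}{\varepsilon},
\]
which is at most $c_1$ for large $C_0$. So $L\ge\ell_A(s)$, with equality only for $\bmu^s$.

If $p\le\varepsilon\kappa$, Lemma~\ref{lem:short} gives $L\ge\psi_d(\beta)+\beta(A-A_u)p$, with equality only for $\unif$. When $A\ge A_u$, every such measure other than $\unif$ is therefore worse than $\unif$. Now let $A<A_u$. The shell $\bmu^{s_u}$ is not uniform and has $G+\beta A_up_u=\psi_d(\beta)$, so Lemma~\ref{lem:short} forces $p_u>\varepsilon\kappa\ge p$. Hence
\[
L>\psi_d(\beta)+\beta(A-A_u)p_u=\ell_A(s_u).
\]
Thus every measure that is neither a shell nor uniform is strictly beaten by one that is, and~\eqref{eq:sign} settles $\alpha\le3/4$.

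At $\alpha=1$, Proposition~\ref{prop:transport}(a) with $s=1$ and $r=d$ gives
\[
L\ge\tfrac1K\textstyle\sum_yS(\mu_y,\mu_y)\ge\psi_d(\beta)+\frac{1-4\beta/d}{K}\sum_y\|\Theta_{\mu_y}\|^2 .
\]
So for $\bmu\ne\unif$, the difference $L(\bmu)-L(\unif)$ is positive at $\alpha=3/4$ and at $\alpha=1$. It is affine in $\alpha$, hence positive in between.
\end{proof}

\corwindow*
\begin{proof}
By Taylor's formula, \eqref{eq:su} reads $\psi_n(\beta)-\psi_d(\beta)=\int_{\beta s_u}^\beta(\beta-z)\psi_n''(z)\,dz$. By Lemma~\ref{lem:bessel}, the two sides equal $\beta^2k/(2nd)$ and $\beta^2p_u^2/(2n)$, each up to a factor in $[1-3\beta^2/n^2,1]$. This gives $p_u$. The same lemma gives the estimate of $A_u=\psi_n'(\beta s_u)$. It also gives $\psi_d(\beta)\sim\beta^2/(2d)$, so that $3c_{\tau,d}-2\sim\beta/(2d)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dimension}}

We use the following form of F\"ollmer's theorem; see~\cite[Theorem 4 and Section 2.5]{lehec}, with time rescaled. Let $B$ be a standard Brownian motion in $\R^d$ on $[0,\beta]$, with filtration $\cF_t$, and let $\gamma$ be the law of $B_\beta$. Adapted processes carry the inner product $\ip ab=\E\int_0^\beta a_t\cdot b_t\,dt$. Let $w$ be a bounded random vector and $g(z)=\E e^{z\cdot w-\beta|w|^2/2}$. Then there is a bounded adapted process $b$ such that $Z=B_\beta+\int_0^\beta b_t\,dt$ satisfies
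\begin{equation}\label{eq:follmer}
Z\sim g\gamma,\qquad\KL(g\gamma\,\|\,\gamma)=\tfrac12\|b\|^2,\qquad b_t=\E[\nabla\log g(Z)\mid\cF_t].
\end{equation}
The pathwise uniqueness required in~\cite{lehec} holds because the drift field $\nabla_z\log\E e^{z\cdot w-t|w|^2/2}$ is bounded and Lipschitz in $z$, uniformly in $t$.

\proptransport*
\begin{proof}
\textbf{The channel.} Let $V(z)=\log\int e^{z\cdot\eta}d\rho(\eta)=\psi_r(\sqrt s\,|Qz|)$, so that $\Lambda(x)=V(\beta x)$. Lemma~\ref{lem:bessel} gives $0\preceq\nabla^2V\preceq(s/r)I_d$. Define
\[
g(z|x)=\exp\Big(z\cdot x-\tfrac\beta2|x|^2+V(z)-\tfrac{\beta s}2-\Lambda(x)\Big),\qquad g_\nu=\int g(\cdot|x)\,d\nu(x),\qquad\hat\nu=g_\nu\gamma .
\]
Draw $x\sim\nu$, then $\eta$ with density $e^{\beta x\cdot\eta-\Lambda(x)}$ relative to $\rho$, and set $w=x+\eta$. Expanding the square shows that $g_\nu(z)=\E e^{z\cdot w-\beta|w|^2/2}$. So $\hat\nu$ is the law of $\beta w$ plus an independent $\gamma$-distributed vector. Also $g_\rho=\exp(2V-\beta s-\bar\psi)$.

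Let $b,Z$ be given by~\eqref{eq:follmer} for $g_\nu$, using the same $B$ for all $\nu$. Given $B$, draw $x$ from $g(Z|x)\,\nu(dx)/g_\nu(Z)$. Then $x\sim\nu$. Put $a_t=\E[x\mid\cF_t]$. Since $\nabla\log g_\nu(Z)=\E[x\mid B]+\nabla V(Z)$,
\[
b_t=a_t+\E[\nabla V(Z)\mid\cF_t].
\]
Stars mark the objects for $\nu=\rho$. For these, $a_t^*=\E[\nabla V(Z^*)\mid\cF_t]$ and $b^*=2a^*$. Define
\[
\Theta=\Theta_\nu=b-b^*,\qquad\Xi=a-a^*,\qquad\Delta=\E[V(Z)-V(Z^*)]-\ip{a^*}{\Theta}.
\]
We have $Z-Z^*=\int\Theta_t\,dt$, and so $\ip{a^*}{\Theta}=\E[\nabla V(Z^*)\cdot(Z-Z^*)]$. Cauchy--Schwarz and the bounds on $\nabla^2V$ give
\begin{equation}\label{eq:three}
\E|Z-Z^*|^2\le\beta\|\Theta\|^2,\qquad\|\Xi-\Theta\|\le\lambda\|\Theta\|,\qquad0\le\Delta\le\tfrac\lambda2\|\Theta\|^2 .
\end{equation}
By~\eqref{eq:follmer}, $2\|a^*\|^2=\E\log g_\rho(Z^*)=2\E V(Z^*)-\beta s-\bar\psi$. Therefore
\begin{align}
\E V(Z)&=\|a^*\|^2+\ip{a^*}{\Theta}+\Delta+\tfrac12(\beta s+\bar\psi),\label{eq:EV}\\
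\KL(\hat\nu\|\hat\rho)&=\tfrac12\|b\|^2-\E\log g_\rho(Z)=\tfrac12\|\Theta\|^2-2\Delta\in\big[\tfrac{11}{24}\|\Theta\|^2,\tfrac12\|\Theta\|^2\big].\label{eq:KL}
\end{align}
If $\Theta=0$, then $g_\nu=g_\rho$, and uniqueness of Laplace transforms gives $\nu=\rho$.

\textbf{Part (a).} Draw $x\sim\nu$ and $x'\sim\nu'$ as above, independently given $B$. Primes mark the objects for $\nu'$. Conditional independence gives
\[
I(x;x')=I(x;B)+I(x';B)-I(x,x';B),
\]
where $I(x;B)=\E\log g(Z|x)-\frac12\|b\|^2$ is finite. Let $h=a+a'$. For each fixed vector $v$, the exponential of
\[
v\cdot B_\beta-\int_0^\beta h_t\cdot dB_t-\frac12\int_0^\beta|v-h_t|^2dt
\]
has mean one. By the Donsker--Varadhan inequality, $I(x,x';B)$ is at least the expectation of this expression at $v=x+x'$. The stochastic integral is a centered function of $B$ alone, and $h_t=\E[x+x'\mid\cF_t]$. Hence
\[
I(x,x';B)\ge\E[(x+x')\cdot B_\beta]-\tfrac\beta2\E|x+x'|^2+\tfrac12\|a+a'\|^2 .
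\]
With $T=\E[x\cdot B_\beta-\frac\beta2|x|^2]-I(x;B)$, this yields
\[
S(\nu,\nu')\ge T+T'+\tfrac12\|2a^*+\Xi+\Xi'\|^2 .
\]
Using $\E[x\cdot(Z-B_\beta)]=\ip ab$ and then~\eqref{eq:EV},
\begin{align*}
T&=\nu(\Lambda)+\tfrac{\beta s}2-\E V(Z)+\tfrac12\|b\|^2-\ip ab\\
&=\nu(\Lambda)-\tfrac12\bar\psi-\|a^*\|^2-2\ip{a^*}{\Xi}-\tfrac12\|\Xi\|^2+\tfrac12\|\Theta-\Xi\|^2-\Delta .
\end{align*}
The terms containing $a^*$ cancel in the sum, leaving
\[
S(\nu,\nu')\ge\nu(\Lambda)+\nu'(\Lambda)-\bar\psi+\ip{\Xi}{\Xi'}-\Delta-\Delta' .
\]
By~\eqref{eq:three}, $\ip{\Xi}{\Xi'}\ge\ip{\Theta}{\Theta'}-3\lambda\|\Theta\|\|\Theta'\|$. The bound on $\Delta$ in~\eqref{eq:three} now gives (a).

\textbf{Part (b).} Let $\nu_\pm=(1\pm\xi)\nu$. Then $\hat\nu$ is the average of $\hat\nu_+$ and $\hat\nu_-$, so
\[
\sum_\pm\KL(\hat\nu_\pm\|\hat\rho)=2\KL(\hat\nu\|\hat\rho)+\sum_\pm\KL(\hat\nu_\pm\|\hat\nu).
\]
By data processing, $\KL(\hat\nu_\pm\|\hat\nu)\le\KL(\nu_\pm\|\nu)\le\nu(\xi^2)$. Now~\eqref{eq:KL} gives $\frac{11}{24}\|\Theta_{\nu_+}\|^2\le\|\Theta_\nu\|^2+2\nu(\xi^2)$.

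\textbf{Part (c).} Given $x$, the mean of $\eta$ is $\nabla V(\beta x)$, which is $x$ times a factor in $[0,\lambda]$. Its covariance is $\nabla^2V(\beta x)\preceq(s/d)I_d$. So $\E[w^\top Hw]\le2\nu(x^\top Hx)+s\tr(H)/d$. For $\nu=\rho$, the vector $w$ is rotation invariant and $2s\le\E|w|^2\le4s$. Consequently
\[
\E[Z^\top HZ-Z^{*\top}HZ^*]\le2\beta^2\nu(x^\top Hx)-\beta^2s\tr(H)/d,\qquad\E|HZ^*|^2\le\beta(1+4\lambda)\|H\|_F^2 .
\]
By convexity and~\eqref{eq:three}, the first expectation is at least $2\E[(Z-Z^*)^\top HZ^*]\ge-3\beta\|H\|_F\|\Theta\|$.
\end{proof}

The function $q$ is even, convex and increasing in $|z|$. We use without comment that $q(z)\le|z|$, that $q(z+z')\le2q(z)+2q(z')$, and that $q(tz)\le tq(z)$ for $t\in[0,1]$. Recall that $z_y=\beta(p_y-p)/K$ and $\zeta_{yy'}=\beta(m_y\cdot m_{y'}+p/k)$. These measure how far the means are from a regular simplex, and Lemma~\ref{lem:gram} controls them by $\cY$.

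\lemmaster*
\begin{proof}
Since $r\ge n$, for small $c_0$ we have $K\lambda\le c_0$, $\lambda\le1/24$ and $\lambda\beta\le r$. Let $N=\alpha N_++(1-\alpha)N_-$.

\textbf{Step 1: a tilted coupling.} Fix a sign and a class $y$. Let $\Pi$ be the law of $(y',x')$ given $y$, and let $J=\int\log\Pi(e^{\beta u\cdot u'})\,d\mu_y(u)$. Take a function $\xi(y',x')$ with $\Pi(\xi)=0$ and $|\xi|\le1/3$. Put $\tilde\Pi=(1+\xi)\Pi$, and let $\tilde\nu_{y'}$ be the law of $x'$ given $y'$ under $\tilde\Pi$.

Draw $y'$ from $\tilde\Pi$, then $(x,x')$ from any coupling of $\nu_y$ and $\tilde\nu_{y'}$. The vector $x$ is centered and independent of $y'$, so $\E[x\cdot m_{y'}]=0$. The relative entropy of this joint law with respect to $\nu_y\otimes\Pi$ is $I(x;x'\mid y')+\KL(\tilde\Pi\|\Pi)$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
J\ge\tilde\Pi\big(\beta m_y\cdot u'+S(\nu_y,\tilde\nu_{y'})\big)-\Pi(\xi^2).
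\end{equation}

\textbf{Step 2: no tilt.} Take $\xi=0$ and apply Proposition~\ref{prop:transport}(a). We have $\E_-\ip{\Theta_{\nu_y}}{\Theta_{\nu_{y'}}}\ge-\cD/k$, and $\alpha-(1-\alpha)/k\ge1/3$ for $\alpha\ge\alpha_c$. Hence
\begin{equation}\label{eq:I}
N\ge2\E\Lambda(x)-\bar\psi+\cD/6 .
\end{equation}

\textbf{Step 3: a small tilt.} For general $\xi$, we have $\tilde\nu_{y'}=(1+\xi')\nu_{y'}$, where $\xi'=(\xi-\nu_{y'}(\xi))/(1+\nu_{y'}(\xi))$. Here $|\xi'|\le1$ and $\nu_{y'}(\xi'^2)\le\frac94\nu_{y'}(\xi^2)$. Put $f=\beta m_y\cdot u'+\Lambda(x')$. By~\eqref{eq:gibbs} and Proposition~\ref{prop:transport}(a,b),
\[
J\ge\nu_y(\Lambda)-\bar\psi+\Pi(f)+\Pi(\xi f)-C\Pi(\xi^2)-C\|\Theta_{\nu_y}\|^2-C\,\Pi\big(\|\Theta_{\nu_{y'}}\|^2\big).
\]
Let $f_0=f-\Pi(f)$, $\chi=f_0/(\Gamma+|f_0|)$ and $\xi=t(\chi-\Pi(\chi))$, with $t\le1/6$. Then $\Pi(\xi f)=t\,\Pi(q(f_0))$ and $\Pi(\xi^2)\le t^2\,\Pi(q(f_0))$. For a small absolute $t$, these two terms together contribute at least $c\,\Pi(q(f_0))$.

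The average of $\Pi(q(f_0))$ over $y$ is at least $\frac12\cR_\pm-4\E q(\Lambda(x)-\bar\psi)$. Since $\alpha$ and $1-\alpha$ are at least $1/4$,
\[
N\ge2\E\Lambda(x)-\bar\psi+c(\cR_++\cR_-)-C\cD-C\,\E q(\Lambda(x)-\bar\psi).
\]
Take a convex combination of this bound, with a small absolute weight, and~\eqref{eq:I}. Adding the $\bar m$ term of $G$ gives
\begin{equation}\label{eq:II}
G\ge2\E\Lambda(x)-\bar\psi+c(\cD+\cY)-C\,\E q(\Lambda(x)-\bar\psi).
\end{equation}

\textbf{Step 4: radial errors.} Since $|m_y+x|=1$,
\[
\delta:=\beta(|Qx|^2-s)=-Kz_y-2\beta m_y\cdot x-\beta|Px|^2,\qquad\E\delta=-\beta\,\E|Px|^2 .
\]
We have $\Lambda(x)=F_r(\beta^2s^2+\beta s\delta)$. Lemma~\ref{lem:bessel} and Taylor's formula give
\[
|\Lambda(x)-\bar\psi|\le\tfrac\lambda2|\delta|,\qquad\E\Lambda(x)-\bar\psi\ge-\tfrac{\lambda\beta}2\E|Px|^2-\tfrac{\lambda^2}{4r}\E\delta^2 .
\]
By the first bound, Lemma~\ref{lem:gram} and $\cR_+=\E q(\beta m_y\cdot x)$,
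\[
\E q(\Lambda(x)-\bar\psi)\lesssim K\lambda\cY+\lambda\beta\,\E|Px|^2 .
\]
Next, $z_y^2\le(1+2\beta/K)q(z_y)$, $(\beta m_y\cdot x)^2\le(1+3\beta)q(\beta m_y\cdot x)$ and $|Px|\le2$. Using $\lambda\beta\le r$,
\[
\frac{\lambda^2}r\E\delta^2\lesssim\frac{\lambda^2}r\Big((K^2+K\beta)\cY+\beta^2\E|Px|^2\Big)\lesssim K\lambda\cY+\lambda\beta\,\E|Px|^2 .
\]
Insert these estimates in~\eqref{eq:II}. For small $c_0$ the terms $K\lambda\cY$ are absorbed, and $\lambda\beta\le\beta^2s/n$.
\end{proof}

\lemlong*
\begin{proof}
Call $y$ \emph{good} if $|p_y-p|\le p/4$ and $\sum_{y'\ne y}|\zeta_{yy'}|\le\beta p/4$. Let $j$ be the number of other classes. By Jensen's inequality, each of those has $q(z_y)+\frac1k\sum_{y'\ne y}q(\zeta_{yy'})\ge q(\beta p/(4K))$. Lemma~\ref{lem:gram} therefore gives
\begin{equation}\label{eq:j}
j\lesssim\frac{K^2(K+\beta p)}{\beta^2p^2}\,\cY .
\end{equation}
Let $M$ be the Gram matrix of the good means. By Gershgorin's theorem, $M+\frac pk\bm1\bm1^\top\succeq\frac p2I$. So $M$ has at least $K-j-1$ eigenvalues that are at least $p/2$, and so does $\sum_{y\text{ good}}m_ym_y^\top$. Let $P$ project onto $\max(k-j,0)$ corresponding eigenvectors of the latter matrix. Then $0\le r-n\le j$, and Lemma~\ref{lem:bessel} gives
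\begin{equation}\label{eq:r}
\psi_r(\beta s)\ge\psi_n(\beta s)-\frac{j\beta^2s^2}{2n^2}.
\end{equation}
For good $i$ we have $|m_i|\le2\sqrt p$, so $(\beta m_i\cdot x)^2\lesssim(1+\beta\sqrt p)\,q(\beta m_i\cdot x)$. By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:P}
\beta^2\E|Px|^2\le\frac2p\sum_{i\text{ good}}\E(\beta m_i\cdot x)^2\lesssim\frac{K(1+\beta\sqrt p)}p\,\cY .
\end{equation}
Lemma~\ref{lem:master} and \eqref{eq:j}--\eqref{eq:P} yield $G\ge\psi_n(\beta s)+c\cD+(c-Cc_1)\cY$. For small $c_1$ this proves the inequality, and equality forces $\cD=\cY=0$.

If $\cY=0$, all $z_y$ and $\zeta_{yy'}$ vanish. The means then form a regular simplex of radius $\sqrt p$, and $P$ projects onto their span. If also $\cD=0$, every $\nu_y$ equals $\rho$. Thus $\bmu=\bmu^s$.
\end{proof}

\lemshort*
\begin{proof}
We choose $\varepsilon$ at the end, and then $C_0$ large in terms of $\varepsilon$. The implied constants below depend on neither. Put
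\[
p_0=2\varepsilon\kappa\ge2p,\qquad\vartheta=\kappa/\varepsilon,\qquad X=\beta^2\vartheta p/n .
\]
The dimension hypothesis gives~\eqref{eq:small}. We may therefore assume that Lemma~\ref{lem:master} applies and that
\[
p_0\le1,\qquad K(K+\beta p_0)\le\varepsilon^2n,\qquad\vartheta(1+\beta\sqrt{p_0})\le1 .
\]
Take $P=0$, so $r=d$. We claim that
\begin{equation}\label{eq:X}
X\lesssim\cD+\cY .
\end{equation}
Let $\mathcal T=\{y:p_y\le p_0\}$.

\textbf{Case 1: $\sum_{y\notin\mathcal T}p_y\ge Kp/2$.} For $y\notin\mathcal T$ we have $z_y\ge\beta p_y/(2K)$, so
\[
q(z_y)\ge\frac{\beta^2p_y^2}{4K(K+\beta p_y)}\ge\frac{\beta^2p_yp_0}{4K(K+\beta p_0)}\ge\frac{\beta^2\vartheta p_y}{2n}.
\]
Summing over $y\notin\mathcal T$ and using Lemma~\ref{lem:gram} gives $X\lesssim\cY$.

\textbf{Case 2: $\sum_{y\in\mathcal T}p_y\ge Kp/2$.} Let $H=\frac\vartheta K\sum_{i\in\mathcal T}m_im_i^\top$. Since $s\ge1/2$ and $d\le2n$, we have $\beta^2s\tr(H)/d\ge X/8$. For distinct $i,i'\in\mathcal T$, the bound on $\vartheta$ gives $\vartheta(\beta m_i\cdot x)^2\lesssim q(\beta m_i\cdot x)$ and $\vartheta^2\zeta_{ii'}^2\lesssim q(\zeta_{ii'})$. By Lemma~\ref{lem:gram}, $\beta^2\E[x^\top Hx]\lesssim\cY$ and
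\[
\beta^2\|H\|_F^2=\frac{\vartheta^2\beta^2}{K^2}\sum_{i,i'\in\mathcal T}(m_i\cdot m_{i'})^2\le\frac{\vartheta^2\beta^2}{K}\Big(p_0p+\frac{2p^2}k\Big)+C\cY\le4X+C\cY .
\]
The last step uses $\vartheta p_0=2K/n$. Averaging Proposition~\ref{prop:transport}(c) over the classes gives $X\lesssim\cY+\sqrt{(X+\cY)\cD}$. This implies~\eqref{eq:X}.

\textbf{Conclusion.} For large $C_0$ we have $\beta^2/n^2\le\beta^2\kappa^4\le\kappa/2$. Corollary~\ref{cor:window}, whose proof uses only Lemma~\ref{lem:bessel}, gives $p_u\le3\kappa/2$. By Lemma~\ref{lem:bessel},
\[
A_u\ge\frac\beta n(1-2\kappa),\qquad\psi_d(\beta s)\ge\psi_d(\beta)-\frac{\beta^2p}n .
\]
Lemma~\ref{lem:master} now gives
\[
G+\beta A_up\ge\psi_d(\beta)-2\varepsilon X+c(\cD+\cY).
\]
By~\eqref{eq:X}, for a small absolute $\varepsilon$ the right side is at least $\psi_d(\beta)+\frac c2(\cD+\cY)$. Equality in the lemma forces $\cD=\cY=X=0$. Then $p=0$, and every $\mu_y$ equals $\rho$, the uniform measure.
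\end{proof}

\thmsharp*
\begin{proof}
At $\alpha_u$, the uniform measure and all shells have $L\ge\psi_d(\beta)=L(\bmu^{s_u})$. It suffices to find a smaller value. If no $C_1$ works, there is a sequence of parameters for which no smaller value exists, with
\[
(K+\beta)/d\to0,\qquad d\big/\big(K(K+\beta^{4/3})\big)\to0 .
\]
Along it, $\kappa\to0$ and $p_u\sim\sqrt{k/d}\le\kappa$, by Corollary~\ref{cor:window}. After passing to a subsequence, one of two cases holds throughout.

\textbf{Case 1: $\beta\kappa^{3/2}\ge7$.} Put $t=\sqrt{p_u}$ and $\bar\psi=\psi_n(\beta s_u)\sim\beta^2/(2n)$. Then $\bar\psi>3\beta t/K$ eventually. Start from $\bmu^{s_u}$, and replace $\mu_0$ by $(1-h)\mu_0+h\delta_w$ for a unit vector $w$ in the span of the simplex.

At $h=0$, the functions $\E_+[e^{\beta u\cdot u'}\mid y,u]$ and $\E_-[e^{\beta u\cdot u'}\mid y,u]$ are constant on the supports, with values $e^{\beta t^2+\bar\psi}$ and $e^{-\beta t^2/k+\bar\psi}$. Their values at $(y,u)=(0,w)$, divided by these constants, are
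\[
U_+=e^{\beta t(w\cdot v_0-t)-\bar\psi},\qquad U_-=\frac1k\sum_{y\ne0}e^{\beta t(w\cdot v_y+t/k)-\bar\psi}.
\]
The new point enters the loss as an anchor, as a partner, and through the alignment term. Differentiating,
\[
K\frac{dL}{dh}\Big|_{h=0}=\alpha(\log U_++U_+-1)+(1-\alpha)(\log U_-+U_--1)-2(1-\alpha)\beta t(w\cdot v_0-t).
\]
This is negative if $U_\pm<1$ and $w\cdot v_0\ge t$. For $K=2$, the choice $w=v_0$ has these properties. For $K\ge3$, take $w=tv_0-\sqrt{s_u}\,e$, where $e$ is the unit vector along $v_1+v_0/k$. Then $e\perp v_0$ and $e\cdot v_1>0$, while for $y\ge2$,
\[
e\cdot v_y=-\frac1k\sqrt{\frac{k+1}{k-1}}\ge-\frac3K .
\]
So $w\cdot v_0=t$, $U_+=e^{-\bar\psi}<1$ and $U_-\le e^{3\beta t/K-\bar\psi}<1$. The loss decreases, a contradiction.

\textbf{Case 2: $\beta\kappa^{3/2}<7$.} Now $K\beta^{4/3}\lesssim d$, so $d/K^2\to0$. It follows that $K\to\infty$, $p_u\sim\kappa$, $\alpha_u\to1/2$ and $\beta^2/d\lesssim\sqrt{d/K^3}\to0$.

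Let $j=\lfloor K/2\rfloor$ and $f=j/K$. Place the means of $j$ classes on a centered regular simplex with $p_y=\kappa$, and give the other classes mean zero. The orthogonal complement of the means has dimension $r=d-j+1$. Let $\nu_y$ be uniform on its sphere of radius $\sqrt{s_y}$, where $s_y=1-p_y$. For $u$ in the support of $\mu_y$,
\[
\log\int e^{\beta u\cdot u'}d\mu_{y'}(u')=\beta m_y\cdot m_{y'}+F_r(\beta^2s_ys_{y'}).
\]
As $y'\ne y$ varies, this stays in an interval of length $\beta\kappa/(j-1)+\beta^2\kappa/(2r)$, whose square is $o(\beta^2\kappa^2/d)$. By Hoeffding's lemma, exchanging the logarithm with the average over $y'$ costs $o(\beta^2\kappa^2/d)$.

We also have $\bar m=0$, $F_r(v)\le v/(2r)$, $\E_-[s_ys_{y'}]\le(\E s_y)^2$ and $A_u\le\beta(1-p_u)/n$. Finally, $d/n=1+O(\kappa^2)$ and $d/r=1+f\kappa^2+o(\kappa^2)$. Together these give
\begin{align*}
\frac{2d}{\beta^2}L&\le2f\kappa(1-p_u)\frac dn+\frac dr\Big((1-f\kappa)^2+\alpha_uf(1-f)\kappa^2\Big)+o(\kappa^2)\\
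&=1-(1-\alpha_u)f(1-f)\kappa^2+o(\kappa^2)=1-\frac{\kappa^2}8+o(\kappa^2).
\end{align*}
But $\frac{2d}{\beta^2}\psi_d(\beta)\ge1-\frac{\beta^2}{2d^2}=1-o(\kappa^2)$. This is again a contradiction.

\textbf{The order of $d_*$.} Theorem~\ref{thm:main} gives the upper bound. If $K+\beta^{4/3}$ exceeds a large constant, the stated interval contains an integer that is at least half its upper endpoint, which gives the lower bound. Otherwise $d_*\ge K$ suffices.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:bessel}
Write $\psi_r(z)=F_r(z^2)$. Then $F_r(0)=0$ and $F_r'(0)=\frac1{2r}$, and on $[0,\infty)$ we have $F_r'>0$ and $-\frac1{2r^3}\le F_r''\le0$. Hence for $z\ge0$,
\[
\frac{z^2}{2r}\Big(1-\frac{z^2}{2r^2}\Big)\le\psi_r\le\frac{z^2}{2r},\qquad\frac zr\Big(1-\frac{z^2}{r^2}\Big)\le\psi_r'\le\frac zr,\qquad\frac1r\Big(1-\frac{3z^2}{r^2}\Big)\le\psi_r''\le\frac1r .
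\]
For integers $r>n\ge1$ and $z>0$, we have $\psi_n(z)>\psi_r(z)$ and
\[
\Big(1-\frac{3z^2}{n^2}\Big)\frac{(r-n)z^2}{2nr}\le\psi_n(z)-\psi_r(z)\le\frac{(r-n)z^2}{2nr}.
\]
\end{lemma}

\begin{proof}
The function $e^{\psi_r(z)}=\Gamma(r/2)(2/z)^{r/2-1}I_{r/2-1}(z)$, with $\Gamma$ here the gamma function, equals $\prod_i(1+z^2/j_i^2)$. The $j_i$ are the positive zeros of the Bessel function $J_{r/2-1}$. They satisfy $\sum j_i^{-2}=\frac1{2r}$ and $\sum j_i^{-4}=\frac1{2r^2(r+2)}$~\cite[\S\S15.41, 15.51]{watson}. This gives the claims on $F_r$, and the three pairs of bounds follow.

Bessel's equation gives $\psi_r''=1-(\psi_r')^2-(r-1)\psi_r'/z$. So $\delta=\psi_n'-\psi_r'$ satisfies $\delta(0)=0$ and
\[
(z^{n-1}\delta)'=z^{n-1}\big[(r-n)\psi_r'/z-(\psi_n'+\psi_r')\delta\big].
\]
The integrating factor $e^{\psi_n+\psi_r}$ shows that $\delta>0$. The bracket is then at most $(r-n)/r$, so $\delta\le(r-n)z/(nr)$. Substituting this back, the bracket is at least $(1-3z^2/n^2)(r-n)/r$. Integrating twice gives the last claim.
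\end{proof}

\begin{lemma}\label{lem:gram}
For every $\bmu$,
\[
\frac1K\sum_{i}\E\,q(\beta m_i\cdot x)\lesssim\cY,\qquad\E_-q(\zeta_{yy'})\lesssim\cY,\qquad\E\,q(z_y)\lesssim\cY .
\]
\end{lemma}

\begin{proof}
Let $h_y=\E_-[m_y\cdot m_{y'}\mid y]$ and $\omega_{yy'}=\beta(m_y\cdot m_{y'}-h_y)$. Then $\cR_-=\E_-q(\omega_{yy'}+\beta m_y\cdot x')$. Jensen's inequality gives $\E_-q(\omega_{yy'})\le\cR_-$, and hence $\E_-q(\beta m_y\cdot x')\le4\cR_-$. The first quantity in the lemma equals $\frac1K\cR_++\frac kK\E_-q(\beta m_y\cdot x')$, so the first bound holds.

We have $\beta(h_y-h_{y'})=\omega_{y'y}-\omega_{yy'}$. By Jensen's inequality, $\E q(\beta(h_y-\E h_y))\le4\cR_-$. The second bound follows from
\[
\zeta_{yy'}=\omega_{yy'}+\beta(h_y-\E h_y)+\tfrac Kk\beta|\bar m|^2 .
\]

For the third, let $\chi_y=z_y/(\Gamma+|z_y|)$, and put
\[
\mathcal Q=\E q(z_y),\qquad w=\frac1K\sum_y\chi_ym_y,\qquad W=\frac1{K^2}\sum_{y\ne y'}|\chi_y||\zeta_{yy'}| .
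\]
Note that $\mathcal Q=\E[\chi_yz_y]=\E[\chi_y^2(\Gamma+|z_y|)]$. With $\zeta_{yy}=0$, the Gram matrix $M$ of all the means satisfies
\[
\beta M=K\operatorname{diag}\Big(z_y+\frac{\beta p}k\Big)-\frac{\beta p}k\bm1\bm1^\top+(\zeta_{yy'}).
\]
Evaluate $\chi^\top M\bm1$ and $\chi^\top M\chi$. Since $|\chi_y|\le1$ and $\beta p/k\le2\Gamma$, this gives
\[
\mathcal Q\le\beta w\cdot\bar m+W,\qquad\beta|w|^2\le2\mathcal Q+W .
\]
For $|\chi|\le1$ we have $|\chi||\zeta|\le\frac14\Gamma\chi^2+2q(\zeta)$. This follows from the AM--GM inequality if $|\zeta|\le\Gamma$, and from $|\zeta|\le2q(\zeta)$ otherwise. So $W\le\mathcal Q/4+C\cY$, and
\[
\mathcal Q\le\tfrac18\beta|w|^2+2\beta|\bar m|^2+W\le\tfrac14\mathcal Q+\tfrac98W+2\cY\le\tfrac{17}{32}\mathcal Q+C\cY .\qedhere
\]
\end{proof}

\end{document}
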